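# Incremental Performance of Low-Gain Integral Control for Contracting Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-gain integral controllers are usually designed on a reduced model, in which the plant is replaced by its equilibrium input-output map. We ask whether the incremental $\mathscr L_2$-gain of this model describes the actual loop as the integral gain tends to zero. We consider globally contracting plants with bounded Lipschitz Jacobians, started at rest and driven by signals in a compact convex set. The correct model uses periodic steady states in place of equilibria. Its gain is always an asymptotic lower bound, and is the exact limit when the model is contracting. If additive references of every amplitude are allowed and one DC loop gain is nonsingular, this contraction condition is also necessary for bounded limiting performance. For single-loop tracking with uniformly positive DC gain, we determine the best limiting performance over smooth, strictly proper, slow controllers with integral action, of any order. One integrator and a static nonlinearity approach it. This optimum can be infinite even when the reduced model is linear with gain one.

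**Index Terms.** Integral control, incremental gain, contraction, singular perturbation, performance limitations.

## I. Introduction

A slow integral loop can be added to a stable plant using only steady-state information. For an LTI plant $e=Gu+G_ww$, the controller $\dot\eta=-\varepsilon e$, $u=K\eta$ is stabilizing for small $\varepsilon>0$ whenever $-G(0)K$ is Hurwitz [2]. The closed-loop frequency response from $w$ to $e$ is

$$\Big(I+\tfrac{\varepsilon}{\mathrm j\omega}G(\mathrm j\omega)K\Big)^{-1}G_w(\mathrm j\omega).$$

At frequencies of order $\varepsilon$ the plant looks static, and at higher frequencies the loop looks open (cf. [4]). The closed-loop gain $\gamma_\varepsilon$ therefore satisfies

$$\lim_{\varepsilon\to0}\gamma_\varepsilon=\max\{\gamma_{\rm red},\|G_w\|_{\mathcal H_\infty}\},\tag{1}$$

where $\gamma_{\rm red}$ is computed with $G,G_w$ replaced by their DC values. This justifies designing $K$ on the reduced model.

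For nonlinear plants, Simpson-Porco [1] extended the stability theorem of Desoer and Lin [3] to contracting reduced dynamics. He also gave LMIs which bound and optimize the *incremental* $\mathscr L_2$-gain of those dynamics. These bounds concern only the reduced model. Later contraction-based work gives global stability and trajectory bounds for the full loop [5], [6], but to our knowledge the limit of its incremental gain has not been identified. What replaces (1), and which controller minimizes it?

There is reason to expect that equilibria do not suffice. Dither changes effective gains [7], and stability under constant inputs does not imply entrainment [8]. Averaging over fast inputs, in place of equilibrium reduction, is established in optimal control [9] and in input-to-state stability [10]. These are the closest precedents for our reduced model. Closeness of trajectories is not enough for an incremental gain bound, however, because the error must be small relative to the difference between two inputs.

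*Contributions.* Under the assumptions of Section II, Theorem III.1 identifies the limit of the closed-loop incremental gain for MIMO plants whose averaged dynamics are contracting. Corollary III.2 gives two cases in which the reduced model of [1] suffices. For tracking problems, Theorem IV.1 gives an exact dissipation test and a converse to the contraction condition. Theorem IV.2 solves the single-loop synthesis problem. An example shows that (1) can fail by an unbounded factor, and that inverting the equilibrium map need not be optimal.

The proofs use three known tools: sliding windows [11], linearization along trajectories [12], and the available storage of a switched linear system [13], [14].

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\mu$ for a matrix measure. For convex $V$, $V'(v;z)$ is the one-sided derivative at $v$ in direction $z$.

A *waveform* is a locally square-integrable function on $\mathbb R$ with a positive integer period. Its mean is $\langle\mathbf y\rangle$ and its RMS norm is $\|\mathbf y\|=\langle|\mathbf y|^2\rangle^{1/2}$. Constants are waveforms, and finitely many waveforms have a common period. The $\mathscr L_2[0,T]$ norm of a vector- or waveform-valued signal is $\|\cdot\|_T$. Constants $C$ may change from line to line.

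## II. Problem Setup and Assumptions

Consider the plant and controller

$$\dot x=f(x,u,w),\qquad e=h(x,u,w),\tag{2}$$

$$\dot\eta=-\varepsilon e,\qquad u=k(\eta),\tag{3}$$

with $u\in\mathbb R^m$ and $e,\eta\in\mathbb R^p$. The measurable signal $w$ takes values in a compact convex set $\mathcal W$.

**Assumption II.1 (Standing Assumptions).**

- **(A1)** $f$ and $h$ are globally defined and $C^1$, with bounded, globally Lipschitz Jacobians.
- **(A2)** For some norm and some $\alpha>0$, $\mu(\partial f/\partial x)\le-\alpha$ everywhere.
- **(A3)** $k$ is $C^1$ with bounded, globally Lipschitz Jacobian $Dk$.

These are stronger than the plant and feedback assumptions in [1], whose stability theorem concerns constant $w$. Any two plant solutions satisfy

$$|x(t)-x'(t)|\le Ce^{-\alpha(t-t_0)}|x(t_0)-x'(t_0)|+C\int_{t_0}^te^{-\alpha(t-\sigma)}\big(|u-u'|+|w-w'|\big)\,d\sigma,\tag{4}$$

and the same estimate holds for the linearization along any solution.

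A constant $u$ and a $\mathcal W$-valued waveform $\mathbf w$ thus produce a unique periodic state $X(u,\mathbf w)$, with error waveform

$$\Pi(u,\mathbf w)=h(X(u,\mathbf w),u,\mathbf w).$$

On constant waveforms, $\Pi$ is the equilibrium input-to-error map $\pi$ of [1].

Linearize the plant about this periodic solution. Its periodic response to a constant $\delta u$ and a waveform $\delta\mathbf w$ has the form

$$\mathbf G(u,\mathbf w)\,\delta u+\mathbf P(u,\mathbf w)\,\delta\mathbf w.$$

Here $\mathbf G$ is a matrix-valued waveform, which generalizes the DC gain, and $\mathbf P$ is a linear operator on waveforms. They are the derivatives of $\Pi$ in bounded directions.

By (A1), (4) and Young's inequality, $\Pi$ is Lipschitz in the RMS norm. Likewise, $\mathbf G$ and $\mathbf P$ are bounded, and are Lipschitz with respect to the supremum norm of $(u,\mathbf w)$. None of these constants depends on the period. We put $\mathbf J(\eta,\mathbf w)=\mathbf G(k(\eta),\mathbf w)Dk(\eta)$.

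The *averaged dynamics*, in the slow time $s=\varepsilon t$, are

$$\frac{d\eta}{ds}=-\langle\mathbf e(s)\rangle,\qquad \mathbf e(s)=\Pi(k(\eta(s)),\mathbf w(s)).\tag{5}$$

An input is a measurable family $\mathbf w(s)$ of $\mathcal W$-valued waveforms with a common, arbitrary period. Restricting (5) to constant waveforms gives the *reduced dynamics* of [1].

A *rest state* is an equilibrium for some constant $w_0\in\mathcal W$. The incremental gain of a system is the least $\gamma\in[0,\infty]$ such that

$$\|e-e'\|_T\le\gamma\|w-w'\|_T$$

for all $T$ and all pairs of admissible inputs applied from a common rest state. We denote it by $\gamma_\varepsilon(\mathcal W)$ for (2)–(3), by $\gamma_{\rm av}(\mathcal W)$ for (5), and by $\gamma_{\rm red}(\mathcal W)$ for the reduced dynamics. The LMIs of [1] give upper bounds on $\gamma_{\rm red}$.

## III. The Low-Gain Limit of the Incremental Gain

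We use the global contraction condition of [1], with periodic disturbances in place of constant ones.

- **(A4)** For some norm on $\mathbb R^p$ and some $\rho>0$, $\mu(-\langle\mathbf J(\eta,\mathbf w)\rangle)\le-\rho$ for all $\eta$ and all $\mathcal W$-valued waveforms $\mathbf w$.

**Theorem III.1 (Limit of the Closed-Loop Gain).** *Under (A1)–(A3),*

$$\gamma_{\rm red}\le\gamma_{\rm av}\le\liminf_{\varepsilon\to0}\gamma_\varepsilon.\tag{6}$$

*If (A4) also holds, then $\gamma_{\rm av}<\infty$ and $\gamma_\varepsilon\le\gamma_{\rm av}+C\varepsilon^{1/3}$ for all small $\varepsilon$. In particular, $\gamma_\varepsilon\to\gamma_{\rm av}$.*

We first record two special cases. The first includes pure reference tracking, and the second recovers (1).

**Corollary III.2 (When Equilibria Suffice).** *Assume (A1)–(A3), and assume (A4) for constant waveforms only.*

1. *If $f$ does not depend on $w$, then $\gamma_\varepsilon\to\gamma_{\rm red}$.*
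2. *Suppose each of $f,h$ is a linear function of $(x,w)$ plus a function of $u$, and $\mathcal W$ has nonempty interior. Then (1) holds, with $G_w$ the open-loop transfer matrix from $w$ to $e$.*

*Proof.* In case 1, $\Pi(u,\mathbf w)(t)=\pi(u,\mathbf w(t))$, so (A4) follows from convexity of $\mu$. The memoryless plant $e=\pi(u,w)$ has the same averaged dynamics, and its closed-loop gain is $\gamma_{\rm red}$ for every $\varepsilon$. Applying (6) to it gives $\gamma_{\rm av}=\gamma_{\rm red}$.

In case 2, $\Pi(u,\mathbf w)=\pi(u,\langle\mathbf w\rangle)+G_w(\mathbf w-\langle\mathbf w\rangle)$, so (A4) holds. System (5) splits orthogonally into the reduced dynamics and the action of $G_w$ on zero-mean waveforms. Small sinusoids about an interior point of $\mathcal W$ show that the second part has gain $\|G_w\|_{\mathcal H_\infty}$. ∎

*Proof of Theorem III.1.* The first inequality in (6) is immediate.

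*Step 1: The lower bound.* On a finite interval $[0,S]$, the output of (5) depends continuously on its input in $\mathscr L_2$. It therefore suffices to consider step functions $s\mapsto\mathbf w(s)$. Apply $w(t)=\mathbf w(\varepsilon t)(t)$ to the actual loop.

By (4) and Gronwall's inequality, $x$ and $\eta$ are bounded on $[0,S/\varepsilon]$ uniformly in $\varepsilon$, so $|\dot\eta|\le C\varepsilon$. Let $t_*$ be the last switching time before $t$, or zero if there is none. Comparing $x$ with $X(k(\eta(t)),\mathbf w(\varepsilon t))$ on $[t_*,t]$ gives

$$e(t)=\Pi\big(k(\eta(t)),\mathbf w(\varepsilon t)\big)(t)+O\big(\varepsilon+e^{-\alpha(t-t_*)}\big).$$

Over one period $\eta$ changes by $O(\varepsilon)$, and only boundedly many periods contain a switch. Summing over periods shows that $s\mapsto\eta(s/\varepsilon)$ satisfies the integral form of (5) up to $O(\varepsilon)$. By Gronwall's inequality it converges uniformly to the solution of (5).

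For two inputs, the same summation gives

$$\varepsilon\|e-e'\|_{S/\varepsilon}^2\to\|\mathbf e-\mathbf e'\|_S^2,\qquad \varepsilon\|w-w'\|_{S/\varepsilon}^2\to\|\mathbf w-\mathbf w'\|_S^2.$$

This proves (6).

*Step 2: Sliding windows.* Now assume (A4), and set

$$\tau=\lceil\varepsilon^{-2/3}\rceil,\qquad\theta=\tau^{-1/2}+\varepsilon\tau=O(\varepsilon^{1/3}).$$

From here on, constants are independent of $\varepsilon$, the inputs, the rest state and the horizon.

Extend all signals to negative times by their rest values. For a signal $\phi$, let $\phi_t$ be the $\tau$-periodic waveform which agrees with $\phi$ on the window $(t-\tau,t]$. If $\phi$ vanishes at negative times, Fubini's theorem gives

$$\int_0^T\|\phi_t\|^2dt\le\|\phi\|_T^2,\quad\text{with equality for }T=\infty.\tag{7}$$

The moving average $\hat\eta(t)=\langle\eta_t\rangle$ satisfies $\dot{\hat\eta}=-\varepsilon\langle e_t\rangle$ exactly. We compare it with the solution of

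$$\dot{\bar\eta}=-\varepsilon\langle\bar{\mathbf e}\rangle,\qquad\bar{\mathbf e}(t)=\Pi(k(\bar\eta(t)),w_t),\qquad\bar\eta(0)=\eta(0).\tag{8}$$

This is (5) with time rescaled. By (A4), all rest states and all solutions of (8) satisfy $|\bar\eta|\le b$ for a fixed $b$.

As long as $|\eta|\le b+1$, both $x$ and $e$ are bounded, and $|\eta(\sigma)-\hat\eta(t)|\le C\varepsilon\tau$ on the window. Applying (4) from the start of the window gives

$$\|e_t-\Pi(k(\hat\eta(t)),w_t)\|\le C\theta.$$

Then (A4) yields $|\hat\eta-\bar\eta|\le C\theta$, and hence $|\eta|\le b+C\theta$. For small $\varepsilon$ the level $b+1$ is therefore never reached. A second application of (4) gives, for every $t$ and every $\sigma$ in its window,

$$|\eta(\sigma)-\bar\eta(t)|+|x(\sigma)-X(k(\bar\eta(t)),w_t)(\sigma)|\le C\omega(\sigma-t+\tau),\tag{9}$$

where $\omega(\xi)=e^{-\alpha\xi}+\theta$.

*Step 3: Comparing the linearizations.* Take two inputs $w,w'$. By causality we may assume that they agree after a finite time. Apply Step 2 to $(1-\lambda)w+\lambda w'$ for $\lambda\in[0,1]$, and let $\delta$ denote differentiation in $\lambda$. Thus $\delta w=w'-w$. Define

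$$M=|\delta x|+|\delta\eta|+|\delta w|,\qquad v=\delta\hat\eta,\qquad\mathbf n(t)=\delta e_t-\mathbf Jv(t)-\mathbf P\,\delta w_t,$$

with $\mathbf J,\mathbf P$ evaluated along (8). We claim that

$$\|\mathbf n\|_T\le C\theta\|M\|_T.\tag{10}$$

Fix $t$. Since $|\delta\dot\eta|\le C\varepsilon M$, on the window we have

$$|\delta\eta(\sigma)-v(t)|\le C\varepsilon\tau\|M_t\|.\tag{11}$$

Let $\Delta$ be $\delta x$ minus the periodic state of the linearization which defines $\mathbf Jv(t)+\mathbf P\delta w_t$. Let $A(\sigma)$ be the state matrix of that linearization. By (9) and Lipschitz continuity of the Jacobians,

$$|\dot\Delta-A\Delta|\le C\beta,\qquad|\mathbf n(t)(\sigma)|\le C(|\Delta(\sigma)|+\beta(\sigma)),$$

where

$$\beta(\sigma)=\omega(\sigma-t+\tau)M(\sigma)+|\delta\eta(\sigma)-v(t)|.$$

Periodicity gives $\Delta(t)-\Delta(t-\tau)=\delta x(t)-\delta x(t-\tau)$. In the norm of (A2), the transition matrix of $A$ across the window has norm at most $e^{-\alpha}<1$. Variation of constants therefore bounds first $|\Delta(t-\tau)|^2$, and then $\int_{t-\tau}^t|\Delta|^2$, by

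$$C\Big(M(t)^2+M(t-\tau)^2+\int_{t-\tau}^t\beta^2\Big).$$

Using (11), we obtain

$$\|\mathbf n(t)\|^2\le\frac C\tau\Big(M(t)^2+M(t-\tau)^2+\int_0^\tau\omega(\xi)^2M(t-\tau+\xi)^2d\xi\Big)+C(\varepsilon\tau)^2\|M_t\|^2.$$

Integrate over $t\in[0,T]$. Since $\tau^{-1}\int_0^\tau\omega^2\le C\theta^2$, this proves (10).

*Step 4: Closing the loop.* We have

$$\dot v=-\varepsilon\langle\mathbf Jv+\mathbf P\delta w_t+\mathbf n\rangle,\qquad v(0)=0,$$

and $\bar v=\delta\bar\eta$ solves the same equation without $\mathbf n$. By (A4) and Young's inequality,

$$\|\bar v\|_T\le C\|\delta w\|_T,\qquad\|v-\bar v\|_T\le C\|\mathbf n\|_T.$$

The first estimate holds along any segment of inputs of (5). Integrating along the segment shows that $\gamma_{\rm av}$ is finite, with a bound depending only on (A4) and the bounds on $\mathbf J,\mathbf P$.

By (4), $\|M\|_T\le C(\|\delta\eta\|_T+\|\delta w\|_T)$. Together with (10) and (11), this gives

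$$\|M\|_T\le C\|\delta w\|_T+C\theta\|M\|_T.$$

Hence $\|M\|_T\le C\|\delta w\|_T$ for small $\varepsilon$.

Finally, $\delta e_t=\delta\bar{\mathbf e}+\mathbf J(v-\bar v)+\mathbf n$. Difference quotients in $\lambda$ show that $\|\delta\bar{\mathbf e}\|_T\le\gamma_{\rm av}\|\delta w\|_T$. Letting $T\to\infty$ and using (7),

$$\|\delta e\|_{\mathscr L_2}\le(\gamma_{\rm av}+C\theta)\|\delta w\|_{\mathscr L_2}.$$

Integration over $\lambda\in[0,1]$ completes the proof. ∎

## IV. Performance Analysis and Synthesis for Tracking Problems

We now evaluate the limit when $w$ includes a reference.

- **(A5)** $w=(d,r)$, $f=f(x,u,d)$ and $h=h_0(x,u,d)-r$. The disturbance $d$, if present, takes values in a compact convex set $\mathcal D$ with nonempty interior.

With $\mathcal W_R=\mathcal D\times\{|r|\le R\}$, define the *limiting performance*

$$\Gamma=\sup_{R>0}\ \liminf_{\varepsilon\to0}\gamma_\varepsilon(\mathcal W_R).$$

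Under (A5), $\mathbf J$ and $\mathbf P$ depend only on the pair $(\eta,\mathbf d)$, which we call a *mode*. In particular, (A4) does not depend on $R$.

### A. Analysis of a Given Feedback

**Theorem IV.1 (Exact Performance Test).** *Assume (A1)–(A3) and (A5), and suppose $\mathbf J$ is nonsingular at some mode with constant $\mathbf d$. For finite $\gamma>0$, we have $\Gamma\le\gamma$ if and only if there is a norm on $\mathbb R^p$ whose square $V$ satisfies*

$$V'(v;-\langle\mathbf y\rangle)+\|\mathbf y\|^2\le\gamma^2\|\delta\mathbf w\|^2,\qquad\mathbf y=\mathbf Jv+\mathbf P\delta\mathbf w,\tag{12}$$

*for all modes, all $v\in\mathbb R^p$ and all waveforms $\delta\mathbf w$. Moreover, $\Gamma<\infty$ if and only if (A4) holds.*

*Proof.* *Step 1: A switched system.* Suppose $\Gamma\le\gamma$. By (6), $\gamma_{\rm av}(\mathcal W_R)\le\gamma$ for every $R$. Consider

$$dv/ds=-\langle\mathbf y\rangle,\qquad\mathbf y=\mathbf Jv+\mathbf P\delta\mathbf w,$$

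with a piecewise constant mode. We show that its gain from $v(0)=0$ is at most $\gamma$.

By continuity and density, we may assume that $\delta\mathbf w$ is bounded and that each $\mathbf d$ stays in a compact subset of the interior of $\mathcal D$. For large $R$, any given Lipschitz path $\eta(s)$ on a finite interval is a trajectory of (5) from rest. Indeed, take

$$\mathbf r=\langle\Pi(k(\eta),(\mathbf d,0))\rangle+d\eta/ds.$$

Choose bounded paths which agree with the prescribed step function outside sets of measure tending to zero. The linearization of (5) along each has gain at most $\gamma$. Their coefficients are bounded and converge in measure to those of the switched system, which proves the claim.

*Step 2: Constructing the norm.* Let $V(v)$ be the supremum of

$$\int_0^S\big(\|\mathbf y\|^2-\gamma^2\|\delta\mathbf w\|^2\big)ds$$

over horizons, finite mode sequences and inputs, starting from $v$. Every $v$ is reachable from zero using $\delta\mathbf r$, so $V$ is finite by Step 1.

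Fix the horizon, the mode sequence and the period. The integral is then a quadratic form in $(v,\delta\mathbf w)$. Its supremum over $\delta\mathbf w$ is finite, nonnegative and homogeneous of degree two in $v$, and it satisfies the parallelogram law. It is thus the square of a seminorm.

Consequently $\sqrt V$ is a seminorm. The nonsingular mode, with zero input, shows that it is a norm. Concatenating trajectories gives

$$V(v(s))+\int_0^s\big(\|\mathbf y\|^2-\gamma^2\|\delta\mathbf w\|^2\big)\le V(v(0)).$$

Differentiating at $s=0$, with the mode and $\delta\mathbf w$ held fixed, yields (12).

*Step 3: Sufficiency.* Assume (12), and let $q$ be any subgradient of $V$ at $v$. The choice $\delta\mathbf d=0$, $\delta\mathbf r=q/(2\gamma^2)$ gives

$$-q^{\mathsf T}\langle\mathbf J\rangle v\le-|q|^2/(4\gamma^2).$$

Since $q^{\mathsf T}v=2V(v)$, the right side is at most $-2\rho V(v)$ for a fixed $\rho>0$. Hence (A4) holds in the norm $\sqrt V$.

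Integrating (12) along the linearization of (5), and then along a segment of inputs, gives $\gamma_{\rm av}(\mathcal W_R)\le\gamma$. Theorem III.1 now gives $\Gamma\le\gamma$.

We have also shown that $\Gamma<\infty$ implies (A4). Conversely, under (A4) the bound on $\gamma_{\rm av}$ in Step 4 of Theorem III.1 is independent of $R$. ∎

For $p=1$, every squared norm has the form $V(v)=v^2/c$ with $c>0$. Completing the square turns (12) into

$$\big\|\,[\,c\mathbf J-1\quad\gamma^{-1}\mathbf P\,]\,\big\|\le1\quad\text{for every mode},\tag{13}$$

where the row operator acts on pairs consisting of a scalar and a waveform.

If $d$ is absent, then $\mathbf P=-I$ and $\mathbf J$ is a number, so (13) reads $(c\mathbf J-1)^2+\gamma^{-2}\le1$. When $\inf\mathbf J>0$, it follows that

$$\Gamma=\frac{\kappa+1}{2\sqrt\kappa},\qquad\kappa=\frac{\sup\mathbf J}{\inf\mathbf J}.\tag{14}$$

Up to input scaling, this is the LMI bound found in [1] for frequency control. It is therefore the true gain of that reduced model when (A3) holds and the slope bounds are tight.

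### B. Optimal Synthesis for a Single Loop

Let $m=p=1$. We compare (3) with all finite-dimensional controllers

$$\dot z=\varepsilon F_c(z,e),\qquad u=H_c(z),\tag{15}$$

where $F_c,H_c$ are $C^1$, globally Lipschitz and independent of $\varepsilon$. We say that (15) has *integral action* if, for every $u\in\mathbb R$, there is $\bar z$ such that $F_c(\bar z,0)=0$, $H_c(\bar z)=u$, and the transfer function of the linearization at $(\bar z,0)$ has a pole at zero. The quantities $\gamma_\varepsilon$ and $\Gamma$ are defined as before.

Let $\Gamma^\star$ be the least $\gamma$ such that, for all $u,v\in\mathbb R$, all $\mathcal D$-valued waveforms $\mathbf d$, and all $\delta\mathbf w$,

$$\mathbf y=\mathbf Gv+\mathbf P\delta\mathbf w,\quad\langle\mathbf y\rangle=0\quad\Longrightarrow\quad\|\mathbf y\|\le\gamma\|\delta\mathbf w\|.\tag{16}$$

Set $\Gamma^\star=\infty$ if there is no such $\gamma$. This is an open-loop quantity: it measures the error remaining after a constant input offset has cancelled the mean. Zero-mean reference variations show that $\Gamma^\star\ge1$.

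**Theorem IV.2 (One Integrator Suffices).** *Let $m=p=1$. Assume (A1), (A2), (A5), and $\partial\pi/\partial u\ge g_0>0$ for all $u\in\mathbb R$ and $d\in\mathcal D$.*

1. *Every controller (15) with integral action has $\Gamma\ge\Gamma^\star$.*
2. *For every $\gamma>\Gamma^\star$, there is $k$ satisfying (A3) and (A4) for which the controller (3) has $\Gamma\le\gamma$.*

*Proof.* *Step 1: The lower bound.* Let $0<\gamma<\Gamma^\star$, and choose data violating (16). After a small perturbation, $\delta\mathbf w$ is bounded and $\mathbf d$ stays in a compact subset of the interior of $\mathcal D$. Adding a small constant to $\delta\mathbf r$ restores $\langle\mathbf y\rangle=0$.

Start from a rest state with control $u$ and controller state $\bar z$. Apply $d=\mathbf d$ and $r(t)=h_0(x(t),u,\mathbf d(t))$. Then $e\equiv0$ and $z\equiv\bar z$, while $x$ converges exponentially to its periodic steady state. Choose $R$ larger than the amplitude of $r$, including its rest value. This choice is independent of $\varepsilon$.

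Along this trajectory the linearized controller is LTI. Let $(\varepsilon A_c,\varepsilon B_c,C_c)$ be a minimal realization. The pole at zero gives a vector $z_0$ with $A_cz_0=0$ and $C_cz_0=1$.

Since $\mathbf y$ has zero mean, for small $\varepsilon$ the input $\delta e=\mathbf y$ admits a periodic controller state $vz_0+\zeta$ with $\|\zeta\|=O(\varepsilon)$. To obtain $\zeta$, multiply the Fourier coefficient of $\mathbf y$ at each frequency $\omega\ne0$ by $\varepsilon(\mathrm j\omega I-\varepsilon A_c)^{-1}B_c$.

Any locally bounded signal $\delta e$ can be produced by setting $\delta r=\delta h_0-\delta e$. Use controllability to reach the periodic controller state, and thereafter take $\delta e=\mathbf y$ and $\delta d=\delta\mathbf d$. Then $\delta u=v+C_c\zeta$. By (4), the required $\delta w$ has long-run RMS value at most $\|\delta\mathbf w\|+C\varepsilon$.

For small $\varepsilon$ we have $\|\mathbf y\|>\gamma(\|\delta\mathbf w\|+C\varepsilon)$. The linearization then violates the gain bound $\gamma$ on a long finite interval. So do sufficiently small actual perturbations, which remain in $\mathcal W_R$. This proves statement 1.

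*Step 2: Choosing a gain at each input.* Suppose $\Gamma^\star<\infty$. Fix $u$ and take $v=1$. Let $\mathcal Z\subset\mathbb R^2$ be the convex hull of the points

$$\big(\langle\mathbf y\rangle,\ \|\mathbf y\|^2-(\Gamma^\star)^2\|\delta\mathbf w\|^2\big),$$

as $\mathbf d$ and $\delta\mathbf w$ vary.

Any finite convex combination is a limit of such points, with $\|\delta\mathbf w\|$ bounded. To see this, concatenate many periods of each pair $(\mathbf d,\delta\mathbf w)$ in the required proportions. The nominal and linearized transients decay exponentially by (A1) and (4), so their contribution to the averages tends to zero.

If the combination has first coordinate zero, a vanishing constant correction to $\delta\mathbf r$ makes (16) applicable. Hence $(0,b)\in\mathcal Z$ implies $b\le0$.

The first coordinate takes every real value on $\mathcal Z$. Its upper boundary is therefore a finite concave function which is nonpositive at zero. A supergradient $2\ell$ at zero gives

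$$\|\mathbf y\|^2-(\Gamma^\star)^2\|\delta\mathbf w\|^2\le2\ell v\langle\mathbf y\rangle.$$

This holds for $v=1$, and then for all $v$ by homogeneity and continuity. Taking $\mathbf d$ constant and $\delta\mathbf w=0$ shows that $\ell\ge g_0/2$. With $c_u=1/\ell\in(0,2/g_0]$, completing the square gives

$$\big\|\,[\,c_u\mathbf G-1\quad(\Gamma^\star)^{-1}\mathbf P\,]\,\big\|\le1\quad\text{for all }\mathbf d.$$

*Step 3: Constructing the feedback.* Work in the Hilbert space of waveforms of any fixed period of $\mathbf d$. The reference channel gives $\mathbf P\mathbf P^*\succeq I$. Multiplying the row operator by its adjoint thus shows, for $\gamma>\Gamma^\star$, that

$$\big\|\,[\,c_u\mathbf G-1\quad\gamma^{-1}\mathbf P\,]\,\big\|^2\le1-(\Gamma^\star)^{-2}+\gamma^{-2}<1.\tag{17}$$

The margin is uniform, $c_u$ is bounded, and $\mathbf G,\mathbf P$ are uniformly Lipschitz in $u$. So there is $\Delta u>0$ such that each $c_u$ keeps this norm below one at all inputs within $\Delta u$ of $u$.

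Let $c(\cdot)$ interpolate the values $c_u$ linearly on the grid $\Delta u\,\mathbb Z$. It is positive, bounded and Lipschitz. Since the norm is convex in $c$, it remains at most one at every input. Define

$$k'(\eta)=c(k(\eta)),\qquad k(0)=0.$$

Then (A3) holds and $\mathbf J=c(u)\mathbf G$, so (12) holds with $V(v)=v^2$. Theorem IV.1 gives (A4) and $\Gamma\le\gamma$. ∎

The optimum is governed by the *form factor* of $\mathbf G$, its RMS value divided by its mean.

**Corollary IV.3 (Form Factor Bounds).** *Under the hypotheses of Theorem IV.2, $\Gamma^\star<\infty$ if and only if $\inf_{u,\mathbf d}\langle\mathbf G\rangle>0$. In that case*

$$\mathcal F\le\Gamma^\star\le\mathcal F\,\sup_{u,\mathbf d}\|\mathbf P\|,\qquad\mathcal F=\sup_{u,\mathbf d}\frac{\|\mathbf G\|}{\langle\mathbf G\rangle}.$$

*Proof.* If $\Gamma^\star<\infty$, then (17) bounds $|c_u\langle\mathbf G\rangle-1|$ by a constant less than one. Since $0<c_u\le2/g_0$, the means are uniformly positive.

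Conversely, suppose $\langle\mathbf G\rangle>0$. Put $\mathbf q=\mathbf P\delta\mathbf w$, and let a tilde denote removal of the mean. The constraint in (16) gives

$$\mathbf y=\tilde{\mathbf q}-\tilde{\mathbf G}\,\langle\mathbf q\rangle/\langle\mathbf G\rangle.$$

By the Cauchy–Schwarz inequality, the map $\mathbf q\mapsto\mathbf y$ has norm exactly

$$\big(1+\|\tilde{\mathbf G}\|^2/\langle\mathbf G\rangle^2\big)^{1/2}=\|\mathbf G\|/\langle\mathbf G\rangle.$$

This gives the upper bound. Taking $\delta\mathbf w=(0,-\mathbf q)$ gives the lower bound. ∎

If $0<g_-\le\mathbf G\le g_+$, the Kantorovich inequality bounds the form factor by $(g_-+g_+)/(2\sqrt{g_-g_+})$. Equality holds when $\mathbf G=g_+$ for a fraction $g_-/(g_-+g_+)$ of the period and $\mathbf G=g_-$ otherwise. This is the constant in (14). When a disturbance can produce that variation at a fixed input, no controller (15) with integral action can improve on it.

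### C. A Plant with a Linear Reduced Model

For $a,\nu>0$, consider

$$\dot x=-x+d,\qquad e=u+a\big[\sin(u+\nu(d-x))-\sin u\big]-r,\qquad|d|\le4/\nu.$$

The hypotheses of Theorem IV.2 hold, and $\pi(u,w)=u-r$. With $k(\eta)=\eta$, the reduced model is linear and $\gamma_{\rm red}=1$. For fixed $u$, the open-loop incremental gain and $\|\mathbf P\|$ are at most $\sqrt{1+a^2\nu^2}$. For small $\nu$, the analogue of (1) would therefore predict a limit close to one.

However,

$$\mathbf G=1+a\big[\cos(u+\nu(\mathbf d-X))-\cos u\big].$$

At $u=0$, a constant disturbance gives $\mathbf G=1$. A symmetric square wave of amplitude $\ell/\nu$, with $0\le\ell\le4$, gives $X\to0$ and $\mathbf G\to1+a(\cos\ell-1)$ uniformly as its frequency increases. Concatenation mixes these values in any proportion.

Suppose $a<1/2$. At each $u$, the values of $\mathbf G$ lie in a positive interval whose endpoint ratio is at most $1/(1-2a)$. At $u=0$ both endpoints $1-2a$ and $1$ are approached. Hence

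$$\frac{1-a}{\sqrt{1-2a}}=\mathcal F\le\Gamma^\star\le\mathcal F\sqrt{1+a^2\nu^2}.$$

If $a\ge1/2$, we can mix the values $1$ and $0$ in proportions $\lambda$ and $1-\lambda$. The form factor then approaches $\lambda^{-1/2}$, so $\Gamma^\star=\infty$.

These lower bounds use only $u=0$, where $|h_0|\le a$. By Step 1 of Theorem IV.2, they hold for each fixed $R>a$. Thus for $a\ge1/2$, **every controller (15) with integral action has $\gamma_\varepsilon(\mathcal W_R)\to\infty$**, although the equilibrium map is $u-r$.

The example also tests the design $k(\eta)=\eta$, which inverts the equilibrium map exactly. Let $a<1/2$. Square waves give $\mathbf G\to1-2a$ where $\cos u=1$, and $\mathbf G\to1+2a$ where $\cos u=-1$. Test (13) therefore forces $\Gamma\ge(1-4a^2)^{-1/2}$. For $a=0.4$ and $\nu=0.1$, inversion gives $\Gamma\ge5/3$, whereas $\Gamma^\star<1.35$.

## V. Conclusions

For the contracting plants considered here, the limiting incremental performance of a slow integral loop is governed by periodic steady states. Equilibrium data suffice when the exogenous signal does not enter the state equation, but can otherwise miss an unbounded loss of performance. For single-loop tracking with uniformly positive DC gain, the optimum is the open-loop quantity (16), and one integrator approaches it.

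Two questions remain open. The first is optimal synthesis for several outputs, where the norm in Theorem IV.1 is not required to be Euclidean. The second is the limit with unbounded inputs at each fixed $\varepsilon$. References of size $1/\varepsilon$ then destroy the time-scale separation, and our results give only lower bounds.
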